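# A de Finetti Theorem for Weak Partial Exchangeability

Claude

*Autonomous unpublished manuscript*

Huttegger (2019) derived an analogical inductive logic from a symmetry called weak partial exchangeability. He suggested that the symmetry describes chance processes with permanent correlations between types of observation, and he left its de Finetti representation as an open problem. This paper gives the representation for the unconditional form of the symmetry, a given sequence of types, and laws that satisfy a recurrence condition. The chance hypotheses are sequences of independent shuffles of finite blocks, and the mixing measure is unique but otherwise unrestricted. I then require that outcomes do not anticipate future types. Huttegger's rule turns out to be a gamma mixture of explicit contagion processes. If all its analogy parameters are positive, the analogy it describes is almost surely transient. The symmetry itself is far more permissive. It does not guarantee that limiting frequencies exist. With three outcomes and independently randomized types, its stationary laws form the Poulsen simplex, and each of them is a limit of regular ergodic ones.

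---

A symmetry of degrees of belief can be understood in two ways. One may combine it with further postulates and derive a rule of succession, as Johnson and Carnap did (Carnap 1952; Zabell 1982). Or one may follow de Finetti (1937) and ask which chance hypotheses an agent with that symmetry is implicitly weighing. For exchangeability both questions have been answered, and the answers fit together: the hypotheses are independent trials, and Carnap's rules are their Dirichlet mixtures.

For analogical inference, de Finetti's (1938) partial exchangeability and the exchangeable systems of Skyrms (1993) and Romeijn (2006) place analogy in the prior, where it is eventually outweighed by data. Huttegger (2016, 2019) wanted an analogy that lasts. He weakened partial exchangeability and answered the first question for the new symmetry. The second question he left open (2019, §§3.1 and 4), although his interpretation of the system depends on it. His defence against Reichenbach's axiom is that the unknown chance set-up should sustain permanent correlations between types.

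This paper takes up the second question, with three main results. Theorem 1 represents all recurrent weakly partially exchangeable laws for a given sequence of types. Theorem 2 exhibits a chance set-up for Huttegger's rule. Theorem 3 shows that, with three outcomes and randomized types, there are regular ergodic set-ups with permanent correlations, and indeed that they are dense among the stationary laws. So Huttegger was right about what his symmetry permits. His rule, however, does not make use of this freedom when its analogy parameters are positive (Proposition 2).

The symmetry is stated in §1 and the representation theorem in §2. In §3 I add the requirement that types be exogenous. The longer proofs are in the appendix.

## 1. Weak partial exchangeability

### 1.1 The analogical rule

There are $s\ge3$ outcomes and $t\ge2$ types, both numbers being finite. Trial $n$ has a type $y_n$ and an outcome $X_n$. A *history* is a finite sequence of outcome–type pairs $(i,j)$. Let $n_{ia}$ count the past trials of type $a$ with outcome $i$. Huttegger's rule gives outcome $i$, on a trial of type $j$, the predictive probability

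$$(1)\qquad \frac{\alpha_{ij}}{\sum_k\alpha_{kj}},\qquad\text{where }\ \alpha_{ij}=\kappa_{ij}+\sum_a\beta_{ja}n_{ia}.$$

Here $\beta_{jj}=1$. Since sequences will be infinite, $\kappa_{ij}>0$ and $\beta_{ja}\ge0$ throughout.

### 1.2 Swaps

Two trials can be *swapped* if they have the same type, they have different outcomes $i$ and $k$, and neither $i$ nor $k$ occurs strictly between them. The swap exchanges their outcomes. Write $h\sim h'$ if the history $h'$ arises from $h$ by finitely many swaps. A function of histories is *invariant* if it is constant on each class of $\sim$.

Fix an infinite sequence of types $y$. A *law* is a probability measure on infinite sequences of outcomes. It is *weakly partially exchangeable* if the probability of a history is invariant.

This is the unconditional form of the symmetry given in Huttegger (2019, n. 14). That formulation also allows $i$ and $k$ to occur in between with the same type, but such an exchange is a product of swaps. His displayed postulates (7a) and (7b) concern only swaps that involve the last trial and pass over at most one other. Theorem 1 needs the full unconditional form. All processes constructed below have that form, so they satisfy the displayed postulates as well.

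The *word* of an outcome is the sequence of the types with which it occurs, in order. A swap moves an occurrence to another trial of the same type without passing another occurrence of that outcome. Hence swaps preserve all words. In particular they preserve the type of the first occurrence of an outcome, and the type $e_i(h)$ of the last occurrence of $i$ in $h$.

## 2. The representation theorem

### 2.1 Seams

Call $n\ge1$ a *seam* of a sequence of outcomes if the following never happens for distinct outcomes $i$ and $k$: the last occurrence of $i$ up to trial $n$ and the first occurrence of $k$ after trial $n$ both exist and have the same type. For instance, $n$ is a seam if every outcome was last seen with type $a$ and is next seen with some other type.

**Lemma 1.** No swap straddles a seam, and swaps do not change the set of seams.

*Proof.* Suppose that an $i$ at or before trial $n$ can be swapped with a $k$ after it. Then these are the last $i$ up to $n$ and the first $k$ after $n$, and they have the same type. So $n$ is not a seam.

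A swap therefore takes place on one side of any given seam, and it preserves the words of both sides. These words determine whether $n$ is a seam, so seams are not destroyed. Since swaps are reversible, none is created. ■

A law is *recurrent* if there are almost surely infinitely many seams. It is *open-minded* if almost surely

$$\liminf_{n\to\infty}\ \min_i\ \mathbb P[X_{n+1}=i\mid X_1,\dots,X_n]>0 .$$

An open-minded agent is sure that she will not keep coming arbitrarily close to ruling out an outcome. Say that the type *changes* at $n$ if $y_n\ne y_{n-1}$.

**Proposition 1.** If the trials at which the type changes have positive upper density, then every open-minded law is recurrent.

The hypothesis on types holds for alternating types, and almost surely for independently randomized ones.

### 2.2 The main result

Let $x$ be a sequence of outcomes with infinitely many seams $n_1<n_2<\cdots$, and put $n_0=0$. Its $r$th *block* $B_r$ is the finite set of all strings on the trials $n_{r-1}+1,\dots,n_r$ that can be reached from $x$ by swaps among those trials. The sequence $B=(B_1,B_2,\dots)$ is the *script* of $x$. For a script $B$, let $U_B$ be the law that draws one string uniformly at random from each block, independently for different blocks.

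**Theorem 1.** Fix a sequence of types. A law $\mathbb P$ is weakly partially exchangeable and recurrent if and only if

$$(2)\qquad \mathbb P=\int U_B\,\mu(dB)$$

for some probability measure $\mu$ on scripts. The measure $\mu$ is unique: it is the distribution of the script under $\mathbb P$. The laws $U_B$ are exactly the extreme points of the set of recurrent weakly partially exchangeable laws.

**Remark 1.** The passage from an invariant statistic to a mixture is standard (Dynkin 1978). What is specific to the present symmetry is that seams cut the statistic into finite pieces. Recurrence plays the role it has in Diaconis and Freedman's (1980) theorem for Markov chains, whose transient case was settled by Halberstam and Hutchcroft (2024). I do not treat non-recurrent laws.

### 2.3 Some consequences

In de Finetti's theorems a chance hypothesis is a finite list of numbers, which can be estimated from the past and applied to the future. In (2) it contains a separate item for every block, and the symmetry places no constraint on $\mu$. Weak partial exchangeability makes the strings within a block equally probable, but it says nothing about how one block bears on the next. If type changes have positive upper density, even independent trials with positive chances are a proper mixture of the laws $U_B$.

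Permanent dependence is therefore possible, and it is compatible with open-mindedness. Let two types $a$ and $b$ alternate, beginning with $a$. Take as a state the list $(e_1,\dots,e_s)$, initially $(b,\dots,b)$, together with the type that is due next. Give a trial weight $\lambda>1$ if it alters the list, and weight $1$ otherwise. The reachable states form a finite irreducible weighted graph. Let $\rho$ be its Perron eigenvalue and $\phi$ its positive right eigenvector. If the first $n$ trials alter the list $A$ times, give them probability

$$\lambda^{A}\,\frac{\phi(\text{state after } n\text{ trials})}{\rho^{\,n}\,\phi(\text{initial state})}.$$

This depends only on the words, so the law is weakly partially exchangeable. Its predictive probabilities are positive functions of a finite irreducible Markov chain. If they converged for each type, they would be constant for each type, and hence uniform by symmetry. That is impossible, since $A$ can be $n$ as well as $1$.

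The example uses advance knowledge of the sequence of types. The next section rules this out.

## 3. Exogenous types

An *assignment* is a non-negative invariant function $p$ of histories with $p(\varnothing)=1$ and

$$(3)\qquad \sum_i p\big(h\,(i,j)\big)=p(h)\qquad\text{for all } h \text{ and } j.$$

It is *regular* if it is everywhere positive. An assignment specifies a weakly partially exchangeable law for every sequence of types, in such a way that outcomes do not depend on later types. If types are drawn independently with positive probabilities, a regular assignment satisfies all of Huttegger's postulates (7), (8) and (9).

The laws $U_B$ are tied to one sequence of types. The question now is what chance set-ups look like when they must themselves be assignments.

### 3.1 The chance set-up of the analogical rule

Give each outcome $i$ a vector of *intensities* $g_i=(g_{i1},\dots,g_{it})$, initially positive, and a vector of *clocks* $\sigma_i$, initially $(1,\dots,1)$. For each pair $(i,j)$ choose a non-zero measure $\pi_{ij}$ on $\{\gamma\in[0,\infty)^t:\gamma_j=0\}$ whose Laplace transform

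$$L_{ij}(\sigma)=\int e^{-\gamma\cdot\sigma}\,\pi_{ij}(d\gamma)$$

is finite on $[1,\infty)^t$. A trial of type $j$ proceeds as follows.

1. Put $R=\sum_k g_{kj}L_{kj}(\sigma_k)$. Outcome $i$ occurs with chance $g_{ij}L_{ij}(\sigma_i)/R$. Independently, a waiting time $\tau$ is drawn from the exponential distribution with rate $R$.
2. For every outcome $k$, the clock $\sigma_{kj}$ advances by $\tau L_{kj}(\sigma_k)$.
3. If $i$ occurred, $g_i$ increases by a vector $\gamma$ drawn from $e^{-\gamma\cdot\sigma_i}\pi_{ij}(d\gamma)/L_{ij}(\sigma_i)$.

Call this a *clock set-up*. Only outcomes and types are observed. If every $\pi_{ij}$ is the unit mass at $0$, we have de Finetti's independent trials. The use of exponential waiting times to realize urn schemes goes back to Athreya and Karlin (1968).

**Theorem 2.** (i) Every clock set-up defines a regular assignment.

(ii) For $\beta>0$ let $\nu_\beta(d\gamma)=\gamma^{\beta-1}d\gamma/\Gamma(\beta)$, and let $\nu_0$ be the unit mass at $0$. Under $\pi_{ij}$, let the coordinates $\gamma_a$, $a\ne j$, have the product measure $\bigotimes_{a\ne j}\nu_{\beta_{aj}}$. If the initial intensities $g_{ij}$ are independent gamma variables with shapes $\kappa_{ij}$ and rate $1$, then the predictive probabilities of the resulting mixture are exactly (1).

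Thus (1) stands to these set-ups as Carnap's rules stand to independent trials. The $\kappa$ parameters describe the prior, and the $\beta$ parameters describe the chance process. In that process, an outcome of one type *changes the chances* of other types. The mechanism is contagion.

**Remark 2.** This representation need not be unique, and I do not claim that its components are extreme. If all $\beta_{ja}=1$ and $\kappa_{ij}$ does not depend on $j$, then (1) is Carnap's rule and is also a mixture of independent trials. This is a version of the old ambiguity between true and apparent contagion (Feller 1943).

### 3.2 Reichenbach's axiom

Huttegger observes that (1) generally violates Reichenbach's axiom on sequences whose types have different limiting frequencies. When all types influence each other, the rule gives those sequences probability zero.

**Proposition 2.** Suppose that all $\beta_{ja}>0$, and fix any sequence of types. Almost surely, the predictive probabilities (1) of all types converge to one and the same strictly positive probability vector. This vector is also the limiting relative frequency within every type that occurs infinitely often.

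Synchronization of this kind is known for interacting urns that are updated simultaneously (Dai Pra, Louis and Minelli 2014; Aletti, Crimaldi and Ghiglietti 2017). Here it shows that a user of (1) expects her analogies to be transient after all, since she is certain that the types will become indistinguishable. It also shows that her law is open-minded, so Theorem 1 applies to it whenever type changes have positive upper density.

The symmetry alone guarantees no such convergence.

**Proposition 3.** Let $\theta(r)$, $r\ge0$, be a differentiable curve of probability vectors, with all coordinates bounded away from zero and $\theta'(r)\to0$. Let $a\ne b$ be types. There is a clock set-up with the following property. For every sequence of types in which $a$ and $b$ have positive lower density, its law is open-minded, and almost surely the predictive probabilities and the relative frequencies for type $a$ at trial $n$ are both $\theta(\log\log n)+o(1)$.

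Choosing a curve that does not converge gives a regular assignment under which limiting frequencies almost surely fail to exist.

### 3.3 Permanent analogy

The drift in Proposition 3 becomes slower and slower. Permanent correlation, in the sense Huttegger intended, calls for a stationary process whose dependence cannot be attributed to uncertainty about its long-run frequencies. In other words, the process should be ergodic.

Let types be drawn independently with probabilities $u_1,\dots,u_t>0$, and write $u(h)$ for the probability of the types in $h$. Let $\mathcal S$ be the set of stationary distributions of $(X_n,Y_n)_{n\ge1}$ of the form $P(h)=u(h)p(h)$, where $p$ is an assignment. Convergence in $\mathcal S$ means convergence of the probability of every history.

**Theorem 3.** Let $s=3$ and $t\ge2$. Then $\mathcal S$ is a Choquet simplex whose extreme points are its ergodic members, and the regular ergodic members form a dense $G_\delta$ subset. In particular, $\mathcal S$ is the Poulsen simplex.

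The Poulsen simplex is the unique non-trivial metrizable simplex whose extreme points are dense. Every metrizable simplex is one of its closed faces (Lindenstrauss, Olsen and Sternfeld 1978). Under partial exchangeability, by contrast, the ergodic laws are the independent trials, which form a closed finite-dimensional family.

Austin (2008) used the Poulsen property as an obstruction to representation theorems of the classical kind. The proof of Theorem 3 joins long pieces of ergodic processes, as in Sigmund (1974). The difficulty is to stop one process and start another while preserving both (3) and invariance.

**Corollary 1.** Let $s=3$, let $a\ne b$ be types, and let $\varepsilon>0$. There is a regular ergodic member of $\mathcal S$ under which, almost surely, every outcome has limiting frequency within $\varepsilon$ of $1/3$ in every type, while a trial of type $b$ that directly follows one of type $a$ repeats its outcome with limiting frequency greater than $1-\varepsilon$.

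*Proof.* Approximate the law that chooses one outcome uniformly at random and repeats it forever. Under an ergodic law, limiting frequencies equal probabilities. ■

**Remark 3.** For $s\ge4$, the members of $\mathcal S$ that use only three given outcomes form a closed face, and this face is the Poulsen simplex. I do not know whether the whole of $\mathcal S$ is, or whether it has regular ergodic members other than independent trials. The proof breaks down at Lemma 3 below: after $(1,a)(3,b)(2,a)(4,b)$, no outcome of type $a$ is safe in the sense defined there.

## 4. Concluding remarks

Weak partial exchangeability has a representation theorem, but the theorem does not do the work that de Finetti's does. Exchangeability by itself forces predictive probabilities to settle down to limiting frequencies. The weaker symmetry leaves the relation between successive blocks entirely open, and exogeneity does not restore convergence. With three outcomes, it allows every stationary law with the symmetry to be imitated, over any finite horizon and to any accuracy, by a single ergodic chance process. The long-run behaviour of (1) thus depends essentially on the sufficientness postulate.

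An inductive logic of permanent analogy can keep weak partial exchangeability, regularity and exogeneity, at least for three outcomes. Corollary 1 shows this. But it cannot be (1) with positive analogy parameters. Two problems remain: the case $s\ge4$ of Theorem 3, and a description of the extreme assignments without stationarity.

## Appendix: Proofs

I use two standard facts about adapted sequences. Averages of martingale differences with bounded second moments tend to zero almost surely. And by Lévy's Borel–Cantelli lemma, infinitely many of a sequence of events occur almost surely where their conditional probabilities have an infinite sum.

### Proof of Proposition 1

For some type $a$, the trials $n$ with $y_n=a\ne y_{n+1}$ have positive upper density. So there are infinitely many disjoint windows of one fixed length, each running from $n_1$ to $n_{2s}$, where $n_1<\dots<n_{2s}$ are trials of this kind.

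In each window prescribe outcome $1$ at $n_1$, outcome $r$ on $(n_{r-1},n_r]$ for $2\le r\le s$, and outcome $r$ on $(n_{s+r-1},n_{s+r}]$ for $1\le r\le s$. If the prescription is followed, every outcome last occurs up to $n_s$ with type $a$ and next occurs with another type. Then $n_s$ is a seam.

Suppose that almost surely the first $m$ prescribed outcomes occur in infinitely many windows. By open-mindedness, the conditional probabilities of the next prescribed outcome in those windows have an infinite sum. Lévy's lemma gives the same statement for $m+1$. Induction from $m=0$ completes the proof. ■

### Proof of Theorem 1

For $m<n$, let $S_{mn}$ swap trials $m$ and $n$ when this is allowed, and do nothing otherwise. It is an involution. A law is weakly partially exchangeable exactly when every $S_{mn}$ preserves it. By Lemma 1, each $S_{mn}$ preserves the script.

Let $x$ have script $B$. I claim that the set of sequences with script $B$ is $\prod_rB_r$. One inclusion is immediate. For the other, take $x'\in\prod_rB_r$ and a trial $n$. Let $x''$ agree with $x'$ on the block containing $n$ and with $x$ elsewhere. All strings in a block have the same words. So $x'$ and $x''$ have the same words up to $n$ and the same words after $n$, and $n$ is a seam of both or of neither. Since $x''$ arises from $x$ by finitely many swaps, it has the seams of $x$. Hence $x'$ has the seams of $x$, and therefore its script.

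On $\prod_rB_r$, each $S_{mn}$ either does nothing or permutes one block. So $U_B$ is weakly partially exchangeable and recurrent, and so is every mixture (2). Conversely, swaps act transitively on $B_1\times\dots\times B_r$ for every $r$. Hence $U_B$ is the only weakly partially exchangeable law concentrated on the script $B$. In particular, it is extreme.

Now let $\mathbb P$ be weakly partially exchangeable and recurrent. The countably many maps $S_{mn}$ preserve both $\mathbb P$ and the script, so they preserve almost every conditional distribution of $\mathbb P$ given the script. That distribution is therefore $U_B$, which proves (2). In any representation (2), $\mu$ must be the distribution of the script. If $\mu$ is not a point mass, splitting it shows that $\mathbb P$ is not extreme. ■

### Proof of Theorem 2

(i) Positivity and (3) are clear. Put $H=\sum_kg_k\cdot\sigma_k$. A trial of type $j$ with outcome $i$, waiting time $\tau$ and increment $\gamma$ raises $H$ by $R\tau+\gamma\cdot\sigma_i$. (Since $\gamma_j=0$, it does not matter whether $\sigma_i$ is read before or after the clocks advance.) The joint distribution of $(i,\tau,\gamma)$ is therefore

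$$g_{ij}\,e^{-R\tau-\gamma\cdot\sigma_i}\,\pi_{ij}(d\gamma)\,d\tau=g_{ij}\,e^{-\Delta H}\,\pi_{ij}(d\gamma)\,d\tau .$$

Multiplying over the $n$ trials of a history $h$ with outcomes $x_1,\dots,x_n$ gives

$$(4)\qquad p(h)=\int\prod_i\Bigg[\int e^{\,g_i(0)\cdot\sigma_i(0)-g_i(n)\cdot\sigma_i(n)}\prod_{r:\,x_r=i}g_{iy_r}(r-1)\,\pi_{iy_r}(d\gamma_r)\Bigg]d\tau_1\cdots d\tau_n ,$$

where arguments in parentheses indicate the number of completed trials.

By step 2, the clocks are functions of the types and waiting times alone. By step 3, $g_i$ is its initial value plus the increments at the occurrences of $i$. So, for fixed types and waiting times, the $i$th bracket depends on the outcomes only through the word of $i$. Hence $p$ is invariant.

(ii) Here $L_{ij}(\sigma)=\prod_{a\ne j}\sigma_a^{-\beta_{aj}}$ does not depend on $i$. All outcomes thus share the same clocks, which I write as $\sigma_1,\dots,\sigma_t$. I show by induction that, given past outcomes and waiting times, the $g_{ij}$ are independent gamma variables with shapes $\alpha_{ij}$ and rates $\sigma_j$. This holds initially.

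On a trial of type $j$, the likelihood of outcome $i$ and clock advance $\delta$ is $g_{ij}\exp(-\delta\sum_kg_{kj})$. With $D=\sum_k\alpha_{kj}$, its expectation is

$$\frac{\alpha_{ij}\,\sigma_j^{D}}{(\sigma_j+\delta)^{D+1}} .$$

The integral over $\delta>0$ is $\alpha_{ij}/D$. This does not depend on the waiting times, and it equals (1).

By Bayes's theorem the $g_{kj}$ remain independent gamma variables. Their rate becomes $\sigma_j+\delta$, and the shape of $g_{ij}$ increases by one. Finally, step 3 adds to each $g_{ia}$, $a\ne j$, an independent gamma variable with shape $\beta_{aj}$ and rate $\sigma_a$. The shapes are now the updated $\alpha$ parameters, as required. ■

### Proof of Proposition 2

Fix an outcome $i$, and let $q_n(j)$ be its predictive probability for type $j$ after $n$ trials. The denominators $D_j(n)$ in (1) depend only on the types, and they are of order $n+1$. Below, $c$ and $C$ denote positive constants.

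Suppose that trial $n+1$ has type $a$. Put $\varepsilon_{n+1}=1[X_{n+1}=i]-q_n(a)$ and $w_n(j)=\beta_{ja}/D_j(n+1)$. Then

$$q_{n+1}=A_nq_n+\varepsilon_{n+1}w_n,\qquad (A_nq)(j)=(1-w_n(j))\,q(j)+w_n(j)\,q(a).$$

The matrix $A_n$ is stochastic, and the entries of its column $a$ are at least $c/(n+1)$, where we may take $c<1/2$. Hence $A_{N-1}\cdots A_n$ multiplies the oscillation $\max q-\min q$ by at most $((n+1)/(N+1))^c$.

Iterating the recursion, we see that a difference $q_N(j)-q_N(j')$ is $O(N^{-c})$ plus a linear combination of the martingale differences $\varepsilon_{n+1}$. Its coefficients are non-random and at most $C(n+1)^{c-1}N^{-c}$ in absolute value. Their squares sum to $O(N^{-2c})$. By Azuma's inequality and the Borel–Cantelli lemma, the difference tends to zero almost surely.

As $N\to\infty$, the product $A_{N-1}\cdots A_n$ converges to a matrix whose rows all equal one probability vector $v_n$, and $v_n=v_{n+1}A_n$. So $M_n=v_nq_n$ is a bounded martingale, with increments $\varepsilon_{n+1}v_{n+1}w_n$. Its limit $M_\infty$ is the common limit of the $q_n(j)$.

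Let $k_n$ count the occurrences of $i$. All $q_n(j)$, and hence $M_n$, are of order $(1+k_n)/(n+1)$. The conditional variance of $M_{n+1}-M_n$ is thus at most $CM_n/(n+1)^2$. Summing and applying Chebyshev's inequality gives

$$\mathbb P[M_\infty=0\mid X_1,\dots,X_n]\le\frac{C}{(n+1)M_n}\le\frac{C'}{1+k_n}.$$

Lévy's lemma gives $k_n\to\infty$, so $M_\infty>0$ almost surely. The statement about frequencies follows from the strong law for martingale differences. ■

### Proof of Proposition 3

Let all initial intensities be $1$. For $j\ne a$, let $\pi_{ij}$ be the unit mass at $0$. Let $\pi_{ia}$ be concentrated on the axis of coordinate $b$, with density

$$\rho_i(\gamma)=\theta_i\big(\log\log(e+1/\gamma)\big).$$

Then $\sum_i\rho_i=1$, and all $\rho_i\ge\eta$ for some $\eta>0$. All outcomes share one clock $\sigma$ for type $b$. The chance of $i$ on a trial of type $a$ is

$$(5)\qquad \int_0^\infty e^{-z}\rho_i(z/\sigma)\,dz=\theta_i(\log\log\sigma)+o(1)\qquad(\sigma\to\infty),$$

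by dominated convergence. Put $Z_i=\sigma g_{ib}$ and $Z=\sum_iZ_i$. The chance of $i$ on a trial of type $b$ is $Z_i/Z$. Other types have uniform chances.

On a trial of type $b$, the clock $\sigma$ and all $Z_i$ are multiplied by $1+E/Z$, where $E$ is a fresh standard exponential variable. So $Z$ increases by $E$. On a trial of type $a$, outcome $i$ occurs and $Z_i$ increases by $z$ with joint density $e^{-z}\rho_i(z/\sigma)$. Summing over $i$, we find that $Z$ again increases by a fresh standard exponential variable. Moreover, each $Z_i$ increases by at least $\eta$ in conditional expectation.

By the strong laws, $Z$ and every $Z_i$ are almost surely of order $n$. Hence the infimum $W$ of all chances over all trials is almost surely positive. The predictive probabilities are at least $\mathbb E[W\mid X_1,\dots,X_n]$, which has an almost surely positive limit. This proves open-mindedness.

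After $n$ trials, $\log\sigma$ is the sum of the terms $\log(1+E/Z)$ over the trials of type $b$. For large $r$, the term at trial $r$ lies between $c\min(E,1)/r$ and $CE/r$, with random positive constants $c$ and $C$. The strong law and summation by parts show that $\log\sigma$ is of order $\log n$. So $\log\log\sigma=\log\log n+O(1)$.

Since $\theta'\to0$, (5) shows that the chances for type $a$ are $\theta(\log\log n)+o(1)$. Dominated convergence for conditional expectations transfers this to the predictive probabilities. The strong law for martingale differences transfers it to the frequencies, because $a$ has positive lower density and $\theta(\log\log r)-\theta(\log\log n)\to0$ uniformly for $\delta n\le r\le n$, for each $\delta>0$. ■

### Proof of Theorem 3

**Lemma 2.** For every $s$, the set $\mathcal S$ is a Choquet simplex whose extreme points are its ergodic members.

*Proof.* A stationary $P$ belongs to $\mathcal S$ exactly when $P(h)=P(h')$ for $h\sim h'$ and $\sum_iP(h(i,j))=u_jP(h)$. These conditions are closed and linear. It suffices to show that they pass to almost every ergodic component. That component is given by the limiting frequencies with which histories occur as consecutive strings.

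If $h\sim h'$, replacing an initial segment $h$ by $h'$ carries $P$ on the first cylinder to $P$ on the second, and it leaves all limiting frequencies unchanged. So $h$ and $h'$ have the same conditional probability given the frequencies. This is the first condition. The second follows from the strong law applied to the martingale differences

$$1[h\text{ ends at trial } n]\,\big(1[Y_{n+1}=j]-u_j\big).\qquad ■$$

Say that the trial $(l,j)$ is *safe* after $h$ if there is no $\tilde h\sim h$ for which the last trial of $\tilde h(l,j)$ can be swapped. This holds if, in every $\tilde h\sim h$, each outcome $i\ne l$ is absent, or has $e_i\ne j$, or last occurs before some occurrence of $l$. Repeating the outcome of a safe trial is safe, whatever the type.

If $v$ consists of successively safe trials after $h$, then the class of $hv$ is $\{\tilde hv:\tilde h\sim h\}$. So if an invariant weight on histories is continued by safe trials, chosen as a function of the class and the subsequent types, the resulting weight is again invariant.

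**Lemma 3.** Let $s=3$, let $h$ be non-empty, and let $j$ differ from its last type. Then some outcome $l$ that occurs in $h$ makes $(l,j)$ safe. It can be chosen as a function of $j$ and the class of $h$.

*Proof.* The set $M=\{i:e_i(h)=j\}$ depends only on the class, and it does not contain the last outcome of any member of the class. If $M$ has two elements, the third outcome is last in every member, and it is safe. If $M$ has one element, that element is safe. If $M$ is empty, take the least outcome that occurs in $h$. ■

From now on $s=3$. For an outcome $l$ and a type $b$, let $E(l,b)$ be the set of histories in which no outcome other than $l$ first occurs with type $b$. It is closed under swaps and under taking initial segments. A history is *$(l,b)$-sealed* if all three outcomes occur in it, all $e_i=b$, and its last outcome is $l$.

An *episode* is a process that reads types one at a time, produces outcomes, and may end after any trial. Given the types, let $f(h)$ be the probability that it produces $h$ and goes on, and $d(h)$ the probability that it ends with $h$. Thus $f(\varnothing)=1$ and $\sum_i(f+d)(h(i,j))=f(h)$.

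**Lemma 4.** Let $p$ be an assignment, let $N\ge1$, and let $(l,b)$ and $(l',b')$ be outcome–type pairs. Write $E=E(l,b)$. There is an episode with the following properties.

(i) Both $f$ and $d$ are invariant and vanish outside $E$, and $d$ vanishes outside the $(l',b')$-sealed histories.

(ii) The episode begins with a *copying phase*. Given the types, it produces a history $h$ of length at most $N$ within this phase with probability $p(h)1_E(h)$.

(iii) Under randomized types, the expected number of its trials that are outside the copying phase or later than $N$ is bounded independently of $N$.

*Proof.* There will be three phases: copying, waiting and closing. Let $T$ be the first trial after $N$ at which the type changes. Give a history of length less than $T$ the copying weight $c=p1_E$, and give longer histories copying weight zero.

*Waiting.* A *run* is a maximal string of consecutive trials of one type. The weight $c$ is conserved during runs of types other than $b$, but it may decrease during runs of type $b$. The lost weight has to be carried invariantly to the end of the run.

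Write a non-empty history of length less than $T$ as $hv$, where $v$ is its last run. If $v$ has a type other than $b$, or if $h\notin E$, put $\bar c(hv)=c(hv)$. Otherwise, note that $p(hv)$ is symmetric in the outcomes of $v$. By de Finetti's theorem there is a unique finite measure $\mu_h$ on probability vectors with

$$p(hv)=\int\theta^v\,\mu_h(d\theta)$$

for all strings $v$ of type $b$. Here $\theta^v$ is the product of the coordinates of $\theta$ named by $v$.

Let $S$ consist of $l$ and the outcomes occurring in $h$. If $\theta(S)>0$, let $\bar\theta$ be $\theta$ conditioned on $S$. If $\theta(S)=0$, let $\bar\theta$ be the unit mass at the outcome supplied by Lemma 3 for $h$ and $b$, or at $l$ if $h$ is empty. Put

$$\bar c(hv)=\int\bar\theta^{\,v}\,\mu_h(d\theta).$$

Then $\bar c\ge c$, and $\bar c$ vanishes outside $E$. Its total over the outcomes of the run is $c(h)$, and it is conserved as the run is extended.

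To see that $\bar c$ is invariant, we need only consider $hv\in E$ with $v$ of type $b$. Swaps within $h$ or within $v$ leave the integral unchanged. Suppose that a swap turns $hv$ into $h'v'$ by exchanging an $i$ in $h$ with a $k$ in $v$. The set $S$ consists of $l$ and the outcomes occurring in $hv$, so it is the same for both histories, and it contains $i$ and $k$. For every string $w$ of type $b$ we have $h(k,b)w\sim h'(i,b)w$. Since moments determine the measures,

$$\theta_k\,\mu_h(d\theta)=\theta_i\,\mu_{h'}(d\theta).$$

So the two integrals agree over $\{\theta(S)>0\}$. Over $\{\theta(S)=0\}$ both vanish, because a run that repeats a safe outcome admits no swap with the trials before it.

The waiting weight is $\bar c-c$, which is non-negative and invariant. Within a run, weight passes only from copying to waiting. At every change of type, all waiting weight enters the closing phase. At $T$, the copying weight does so too. These flows conserve total weight, so they define transition probabilities for a process with the stated weights.

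*Closing.* This phase starts at a change of type, with the outcome supplied by Lemma 3. Thereafter it repeats its current outcome, except for the switches described next. All choices are made by taking the least available index.

Given a type $z$, a *pass* consists of three successive switches. Call the current outcome $k_1$. Call the others $k_2$ and $k_3$, in such a way that $k_2$ has occurred in the episode if either has.

1. Choose a type $j$ different from $e_{k_3}$ if $k_3$ has occurred, and different from $b$ if it has not. At the next change into $j$, switch to $k_2$. This is safe, since neither $k_1$ nor $k_3$ last occurred with type $j$.
2. At the next change away from $z$, switch to $k_1$. This is safe, since $e_{k_2}=z$ and, in every member of the class, any occurrence of $k_3$ precedes the safe trials with outcome $k_1$.
3. At the next change away from $z$, switch to $k_3$. This is safe, since $e_{k_1}=e_{k_2}=z$.

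Make one pass with $z=b$. Any first occurrence in this pass has a type other than $b$, so the history stays in $E$. All three outcomes have now occurred. Make a second pass with $z=b'$. At the next change away from $b'$, all $e_i$ equal $b'$, so we may safely switch to $l'$. End the episode with the next trial of type $b'$. The history is then $(l',b')$-sealed.

Every closing trial is safe, and is determined by the types and the class of the history on entering the phase. So the closing weights are invariant, which proves (i). Property (ii) holds by construction. For (iii), the trials in question are spent in a bounded number of waits, each for a specified kind of type or change of type. Each wait has bounded expectation. ■

*Joining episodes.* Let $P_1,\dots,P_m\in\mathcal S$ be ergodic, and let $\lambda_1,\dots,\lambda_m>0$ sum to one. In any infinite sequence, one of any two given types is the type of first occurrence of at most one outcome, since there are only three outcomes. So for each $r$ there is a pair $(l_r,b_r)$ such that the event $F_r$, that all initial segments lie in $E(l_r,b_r)$, has probability $c_r=P_r(F_r)>0$.

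Apply Lemma 4 to the assignment of $P_r$, with $N_r=\lceil\lambda_rN/c_r\rceil$ and the pairs $(l_r,b_r)$ and $(l_{r+1},b_{r+1})$, indices being read cyclically. Run the $m$ episodes in turn, over and over, using fresh randomness each time. Given the types, the probability $p^*(h)$ of a history is a sum over its divisions into episodes. Each term is a product of one factor $d$ for each completed episode and one factor $f$ for the current one.

In a positive term, no swap crosses a boundary between episodes. For suppose that an $i$ before a boundary could be swapped with a $k$ after it. Every completed episode contains all outcomes, so the two trials lie in adjacent episodes. The earlier episode is $(l,b)$-sealed and the later one lies in $E(l,b)$, for the same pair $(l,b)$. The $i$ is the last in its episode, so it has type $b$. The $k$ is the first in its episode and also has type $b$, so $k=l$. But the earlier episode ends with $l$, strictly between the two trials. This is a contradiction.

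By Lemma 4(i) and the reversibility of swaps, every term is therefore invariant. Hence $p^*$ is an assignment.

*The stationary version.* Under randomized types, successive rounds of $m$ episodes are independent and identically distributed, with finite expected length. The averages of the shifted distributions therefore converge to a stationary distribution $P^*$, given for each history $g$ by the renewal–reward formula

$$(6)\qquad P^*(g)=\frac{\mathbb E[\text{number of occurrences of } g \text{ that begin in a given round}]}{\mathbb E[\text{length of a round}]}.$$

It is ergodic, being a factor of a tower over the independent sequence of rounds. It belongs to $\mathcal S$, because each shift $g\mapsto\sum_{|h|=n}u(h)p^*(hg)$ is an assignment, and averages and limits of assignments are assignments.

The events that the first $n$ trials lie in $E(l_r,b_r)$ decrease to $F_r$. By Lemma 4(ii) and (iii), episode $r$ thus has expected length $c_rN_r+o(N)$. For the same reasons, the expected number of occurrences of $g$ that begin in it is

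$$\sum_{n\le N_r}P_r\big(F_r\cap\{g\text{ begins at trial } n\}\big)+o(N)=c_rN_rP_r(g)+o(N),$$

where the equality uses the ergodic theorem for $P_r$. Substituting into (6) gives $P^*(g)\to\sum_r\lambda_rP_r(g)$ as $N\to\infty$, for every $g$.

Finite mixtures of extreme points are dense in $\mathcal S$ by the Krein–Milman theorem. Hence the ergodic members are dense. As the extreme points of a metrizable compact convex set, they form a $G_\delta$. For each history $h$, the set $\{P\in\mathcal S:P(h)>0\}$ is open, and it is dense because we may mix in uniform independent trials. Baire's theorem shows that the regular ergodic members form a dense $G_\delta$. Together with Lemma 2, this proves Theorem 3. ■

## References

Aletti, Giacomo, Irene Crimaldi, and Andrea Ghiglietti 2017: 'Synchronization of Reinforced Stochastic Processes with a Network-Based Interaction'. *Annals of Applied Probability*, 27, pp. 3787–844.

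Athreya, Krishna B., and Samuel Karlin 1968: 'Embedding of Urn Schemes into Continuous Time Markov Branching Processes and Related Limit Theorems'. *Annals of Mathematical Statistics*, 39, pp. 1801–17.

Austin, Tim 2008: 'On the Geometry of a Class of Invariant Measures and a Problem of Aldous'. arXiv:0808.2268.

Carnap, Rudolf 1952: *The Continuum of Inductive Methods*. Chicago: University of Chicago Press.

Dai Pra, Paolo, Pierre-Yves Louis, and Ida G. Minelli 2014: 'Synchronization via Interacting Reinforcement'. *Journal of Applied Probability*, 51, pp. 556–68.

de Finetti, Bruno 1937: 'La prévision: ses lois logiques, ses sources subjectives'. *Annales de l'Institut Henri Poincaré*, 7, pp. 1–68.

—— 1938: 'Sur la condition d'équivalence partielle'. *Actualités Scientifiques et Industrielles*, 739, pp. 5–18.

Diaconis, Persi, and David Freedman 1980: 'De Finetti's Theorem for Markov Chains'. *Annals of Probability*, 8, pp. 115–30.

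Dynkin, Eugene B. 1978: 'Sufficient Statistics and Extreme Points'. *Annals of Probability*, 6, pp. 705–30.

Feller, William 1943: 'On a General Class of "Contagious" Distributions'. *Annals of Mathematical Statistics*, 14, pp. 389–400.

Halberstam, Noah, and Tom Hutchcroft 2024: 'Proof of the Diaconis–Freedman Conjecture on Partially-Exchangeable Processes'. arXiv:2405.20276.

Huttegger, Simon M. 2016: 'The Problem of Analogical Inference in Inductive Logic'. arXiv:1606.07513.

—— 2019: 'Analogical Predictive Probabilities'. *Mind*, 128(509), doi:10.1093/mind/fzw049.

Lindenstrauss, Joram, Gunnar Olsen, and Yaki Sternfeld 1978: 'The Poulsen Simplex'. *Annales de l'Institut Fourier*, 28, pp. 91–114.

Romeijn, Jan-Willem 2006: 'Analogical Predictions for Explicit Similarity'. *Erkenntnis*, 64, pp. 253–80.

Sigmund, Karl 1974: 'On Dynamical Systems with the Specification Property'. *Transactions of the American Mathematical Society*, 190, pp. 285–99.

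Skyrms, Brian 1993: 'Analogy by Similarity in Hyper-Carnapian Inductive Logic'. In John Earman et al. (eds.), *Philosophical Problems of the Internal and External Worlds*, pp. 273–83. Pittsburgh: University of Pittsburgh Press.

Zabell, Sandy L. 1982: 'W. E. Johnson's "Sufficientness" Postulate'. *Annals of Statistics*, 10, pp. 1091–9.
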